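# PRIVATE HIERARCHICAL CLUSTERING BY NOISE ADDITION: TRADING ROUNDS FOR ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The simplest edge-private algorithms for hierarchical clustering add data-independent noise to linear statistics of the graph, such as its degrees, and build a tree from the answers. We bound what $r$ adaptive rounds of this kind can achieve for Dasgupta's cost. We allow any number of statistics, any noise distribution drawn afresh in each round, and unlimited computation.

Under pure $\epsilon$-differential privacy with $0<\epsilon\le1$, every constant approximation factor forces additive error $\Omega(n^{2+1/(2r)}/\epsilon)$ on weighted $n$-vertex graphs. Unrestricted private algorithms attain $O(n^2\log n/\epsilon)$. The bound is tight for one round, and it shows that $\Omega(\log n/\log\log n)$ rounds are needed to come within polylogarithmic factors of the unrestricted optimum. Conversely, for every fixed $0<\tau\le 1$, $O(\tau^{-8})$ rounds of the Laplace mechanism, combined with exhaustive search, give cost $(1+o(1))\mathrm{OPT}+n^{2+\tau}/\epsilon$ on every weighted graph with high probability. The best exponent for fixed $r$ therefore lies between $2+1/(2r)$ and $2+O(r^{-1/8})$.

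The hard inputs are disjoint unions of $k$ nearly regular expanders. For fixed $k$ and $\epsilon$, and degrees from order $\log n$ up to order $\sqrt n$, every one-round protocol has approximation factor $\Omega(k)$ on this class. Noisy degrees alone already achieve that order.

## 1 INTRODUCTION

Hierarchical clustering (HC) arranges the $n$ vertices of a nonnegatively weighted graph $G=(V,w)$ as the leaves of a rooted binary tree $T$. Its standard measure of quality, due to Dasgupta (2016), is

$$\mathrm{cost}_G(T):=\sum_{\{u,v\}}w(u,v)\,|T[u\vee v]|,\tag{1}$$

where $|T[u\vee v]|$ counts the leaves below the lowest common ancestor of $u$ and $v$. We write $\mathrm{OPT}(G)$ for the minimum cost.

**Private Hierarchical Clustering.** The accuracy attainable under edge differential privacy (DP) is known up to logarithmic factors. Imola et al. (2023) obtain additive error $O(n^2\log n/\epsilon)$ from the exponential mechanism and show that $\Omega(n^2/\epsilon)$ is necessary. For constant $\epsilon$, Eliáš et al. (2026) reach cost $O(\sqrt{\log n})\mathrm{OPT}+\widetilde O(n^2)$ in polynomial time under approximate DP. Both algorithms sample from distributions that depend on the private graph in a highly nonlinear way.

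A much simpler design is to measure the graph, add noise, and post-process. Noise on every pair gives additive error $O(n^{5/2}/\epsilon)$. Anonymous (2027) shows that far fewer measurements can be useful. That paper's NOISY-DEGREE HIERARCHY releases only the degrees. It is an $O(k/\epsilon)$ approximation on graphs with $k$ well-separated, nearly regular expanding clusters and minimum degree at least one. The paper also studies a two-round variant, Quotient Release, which measures the weights between degree buckets.

The same paper proves that the factor $k$ is necessary at constant degree. Once the degrees are much larger than $k\log n/\epsilon$, however, the exponential mechanism is a $1+o(1)$ approximation on these graphs. One might hope to match it with better statistics, better noise, or one more round. The following model permits all three.

**Definition 1.1** (Additive protocol)**.** An *additive mechanism* is specified by a commutative monoid, a random element $Z$, and a random element $X_e$ for each vertex pair $e$. On a graph with integer weights it outputs

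$$Y=Z+\sum_e\sum_{i=1}^{w(e)}X_{e,i},\tag{2}$$

where the summands are independent and $X_{e,i}$ is distributed as $X_e$. No form is prescribed on other graphs.

An *$r$-round $(\epsilon,\delta)$-additive protocol* runs $r$ additive mechanisms with fresh randomness. The $j$th may be chosen using earlier outputs and public coins, and every choice must be $(\epsilon_j,\delta_j)$-edge DP. The budgets are fixed, with $\sum_j\epsilon_j\le\epsilon$ and $\sum_j\delta_j\le\delta$. The final tree is any randomized function of the transcript. The protocol is *pure* if $\delta=0$.

The model contains all linear queries with data-independent noise, including the Laplace, Gaussian and matrix mechanisms. It also contains randomized response on adjacency bits, modular aggregation, and shuffling of per-edge messages with data-independent dummy messages. NOISY-DEGREE HIERARCHY has one round and Quotient Release has two. This leads to our question.

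> *How many rounds does an additive protocol need to approach the accuracy of unrestricted private hierarchical clustering?*

### 1.1 OUR RESULTS

**Constant-Round Hierarchy.** A constant number of rounds brings the exponent of the error arbitrarily close to two.

**Theorem 1.2** (Constant-round hierarchy, informal)**.** *Fix $0<\tau\le1$. A pure $\epsilon$-DP additive protocol with $O(\tau^{-8})$ rounds returns, on every weighted graph and with high probability, a tree satisfying*

$$\mathrm{cost}_G(T)\le(1+o(1))\mathrm{OPT}(G)+n^{2+\tau}/\epsilon .$$

*The computation between rounds uses exhaustive search.*

After its first round, the protocol asks only for reweighted noisy degrees. Power iteration does not suffice, since it takes order $\log n$ steps even when the spectral gap is constant. We instead identify the pairs that keep short random walks from spreading. These pairs can be covered by small sets, on which we recurse. The remaining graph has few large eigenvalues and can be recovered from short walks. Theorem 3.5 is the formal statement.

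**Round Lower Bound.** Our main result is that no constant number of rounds reaches the exponent two.

**Theorem 1.3** (Round lower bound, informal)**.** *Let $0<\epsilon\le1$ and $1\le\alpha\le c\sqrt n$, for a small absolute constant $c$. Suppose a pure $r$-round additive protocol has cost at most $\alpha\,\mathrm{OPT}(G)+\Delta$ with probability $0.95$ on every integer-weighted graph. Then*

$$\Delta=\Omega\!\left(\frac{n^{2+1/(2r)}}{\epsilon\,\alpha^{1/2+1/r}}\right).$$

*The same holds under approximate DP if $\delta\le\epsilon\, n^{-2^{r-1}}$.*

For $r=1$ and constant $\alpha$, the optimal error is thus $\Theta(n^{5/2}/\epsilon)$, attained by independent noise on every pair. A pure protocol with polylogarithmic $\alpha$ and $\Delta=\widetilde O(n^2/\epsilon)$ needs $\Omega(\log n/\log\log n)$ rounds. We also obtain a lower bound of $\Omega(n^{1+1/(2r)}/\epsilon)$ for releasing all cuts with relative error $1/2$.

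The difficulty is that a round may reveal a great deal about the graph, and later rounds query that same graph. We use additivity to move an inserted edge from the input into the noise. Cauchy–Schwarz then eliminates the last round, while doubling the order of the correlations to be controlled.

**Well-Clusterable Regime.** The lower bound holds even when the clusters are perfectly separated.

**Theorem 1.4** (Well-clusterable graphs, informal)**.** *Fix $k\ge2$, $r\ge1$ and $0<\epsilon\le1$. There are $c,C>0$ such that, for $C\log n\le d\le cn^{1/(2r)}$, every pure $r$-round additive protocol has expected cost at least $(k/25)\mathrm{OPT}$ on some disjoint union of $k$ integer-weighted expanders with all degrees $\Theta(d/\epsilon)$.*

For fixed $\epsilon$, the $O(k)$ factor of NOISY-DEGREE HIERARCHY is therefore optimal among one-round additive protocols throughout this range of degrees. On the random graphs behind the theorem, our count of rounds is tight up to a constant. For $\epsilon=1$ and $d=n^\tau$, fewer than $1/(2\tau)$ rounds lose a factor $\Omega(k)$, while $15/\tau$ rounds give an absolute constant factor in polynomial time (Proposition 4.4).

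**Limitations.** For general graphs and $r\ge2$, our two exponents do not match. We do not know how to make Theorem 1.2 run in polynomial time. The lower bounds use graphs that may have parallel edges. They do not cover nonlinear statistics or secret noise shared between rounds.

### 1.2 OTHER RELATED WORK

**Private cuts and communities.** Gupta et al. (2012) release all cuts with error $O(n^{3/2}/\epsilon)$. With relative error and approximate DP, Aamand et al. (2025) and Fan et al. (2026) lowered the exponent attainable in polynomial time. Eliáš et al. (2026) and Liu & Meng (2026) then reached nearly linear error. Chen et al. (2026) recover two planted communities at constant degree under pure DP in polynomial time. The question here is how many additive rounds such accuracy requires.

**Related lower bounds.** For linear queries with purely additive error, data-independent noise is essentially optimal (Bhaskara et al., 2012; Edmonds et al., 2020). Our results show that this fails for cuts once relative error is allowed. Anonymous (2027, Proposition B.4) limits algorithms that see only degrees. Imola et al. (2026) prove additive lower bounds of order $n^2$ for HC under approximate DP.

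Bounded growth of the correlation with a planted vector also underlies the query lower bounds of Simchowitz et al. (2018) and the round lower bounds of Kacham & Woodruff (2023). Those works limit the number of measurements in Gaussian models. Here only privacy limits a round.

**Borrowed techniques.** The repeated use of Cauchy–Schwarz follows Babai et al. (1992). Our protocol uses the noisy power method (Hardt & Price, 2014) and the dichotomy between low threshold rank and small nonexpanding sets (Arora et al., 2015). It also uses random threshold rounding (Kleinberg & Tardos, 2002) and expander decomposition with decreasing thresholds (Nanongkai & Saranurak, 2017). Converting additive into relative cut error on expanders is the approach of Aamand et al. (2025).

## 2 PRELIMINARIES

### 2.1 GRAPHS AND HIERARCHICAL CLUSTERING

Let $\partial_G(S)$ be the weight between $S$ and $V\setminus S$. For a vector $\mu$, put $\mu(S)=\sum_{u\in S}\mu_u$. We use the following form of the size-threshold identity of Charikar & Chatziafratis (2017).

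**Lemma 2.1** (Trees as averages of cuts)**.** *For every tree $T$ there is a random set $S$, whose law depends only on $T$, such that $\mathrm{cost}_G(T)=2n\,\mathbb E\,\partial_G(S)$ for all real weights.*

*Proof.* For $0\le t<n$, partition $V$ into the maximal subtrees with at most $\max\{t,1\}$ leaves. A pair $u,v$ is separated for exactly $|T[u\vee v]|$ values of $t$. Choose $t$ uniformly, and put each part in $S$ independently with probability $1/2$. □

Consequently, suppose $|\partial_H(S)-\partial_G(S)|\le\gamma\,\partial_G(S)+B$ for all $S$, with $\gamma<1$. Then an optimal tree $T$ for $H$ satisfies

$$\mathrm{cost}_G(T)\le\frac{(1+\gamma)\mathrm{OPT}(G)+4nB}{1-\gamma}.\tag{3}$$

Laplace noise on every pair has $\gamma=0$ and $B=O(n^{3/2}/\epsilon)$ with high probability. This gives the one-round upper bound quoted above.

### 2.2 DIFFERENTIAL PRIVACY

Graphs on the public set $V$ are *adjacent* if their weight vectors have $\ell_1$ distance at most one. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-edge DP if $\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$ for all adjacent $G,G'$ and all events $O$. We use basic composition and group privacy: at integer distance $s$, the parameters become $(s\epsilon,se^{s\epsilon}\delta)$ (Dwork & Roth, 2014). All spaces are standard Borel and all maps are measurable.

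A *degree query* consists of a public set $E$ of pairs and public coefficients $c(u,v)\in[-1,1]$. For each $u$ it returns

$$\sum_{v:\{u,v\}\in E}c(u,v)w(u,v)+\mathrm{Lap}(b),$$

with independent noise. This is an additive mechanism. Its privacy loss is at most $2/b$ times the $\ell_1$ change of the weights on $E$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. A sum of independent Laplace or random-sign variables with scales $s_i$ has magnitude at most $(\sum_is_i^2)^{1/2}\log^2n$ w.o.p.

## 3 WALK KERNELS AND CONSTANT-ROUND HIERARCHIES

We first estimate short random walks, then the adjacency matrix, and finally all cuts. Throughout this section, $a>0$ is a constant, $R=n^a$, and $n$ is sufficiently large in terms of $a$. Every degree query has noise scale $b=R^9$. Full proofs appear in Appendix A.

### 3.1 WALK KERNELS AND SMALL COVERS

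Let $A$ be the adjacency matrix of the graph restricted to a public set $E$ of pairs within $U\subseteq V$. A public vector $\mu$ is a *cap* if $\mu_u\ge\max\{R^{15},\sum_vA_{uv}\}$ for every $u\in U$. Put

$$D=\mathrm{diag}(\mu),\qquad P=D^{-1}A,\qquad K_i=P^iD^{-1}.$$

Each kernel $K_i$ is symmetric and nonnegative, and

$$\sum_z\mu_zK_i(u,z)\le1,\qquad\sum_z\mu_zK_i(u,z)K_{i'}(v,z)=K_{i+i'}(u,v).\tag{4}$$

Given $\theta\in[1/R,1]$, let $\kappa_i=\theta^iR^{-15}$. Call $(A,\mu)$ *$j$-spread* if $K_{2i}(u,u)\le\kappa_i$ for all $u$ and all $i\le j$. Every capped graph is $0$-spread.

**Lemma 3.1** (Kernel estimation)**.** *Let $j$ be constant and let $(A,\mu)$ be $j$-spread. Using $j+1$ rounds of $\lceil R^8\rceil$ degree queries on $E$, one can compute in polynomial time a symmetric matrix that w.o.p. is entrywise within $R^{-3}\kappa_j$ of $K_{2j+1}$.*

**Lemma 3.2** (Small cover)**.** *If $(A,\mu)$ is $j$-spread, there is a family of subsets of $U$ such that*

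1. *every pair with $K_{2j+1}(u,v)\ge\theta\kappa_j/4$ lies in some member;*
2. *every member $S$ has $\mu(S)\le256/(\theta^2\kappa_j)$;*
3. *every vertex lies in at most $1536\,\theta^{-2}\ln n$ members.*

*Proof idea.* Random signs propagated by $P$ have the kernels as their covariances. Spreading shrinks the signal and the privacy noise at the same rate. For the cover, a large kernel value means that two walk distributions overlap, so a random level set is fairly likely to contain both vertices. □

### 3.2 LEARNING THE ADJACENCY MATRIX

For the rest of the section, $1/a\ge24$ is an integer, $\theta=n^{-a^2}$ and $\eta=n^{-a^3/8}$.

**Algorithm 1:** LEARN$(U,E)$

1. Query the degrees on $E$ and set $\mu_u\leftarrow R^{15}+\max\{0,\text{answer at }u\}$.
2. Let $J\ge0$ be the least integer with $\kappa_J\mu(U)\le R^2$.
3. For $j=0,\dots,J-1$:
   - Estimate $K_{2j+1}$ on the current $E$. Remove from $E$ the pairs whose estimate is at least $\theta\kappa_j/2$.
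   - Search exhaustively for a family that covers the removed pairs and has properties 2 and 3 of Lemma 3.2.
   - Assign each removed pair to one member containing it. A member that receives pairs, together with those pairs, is a *child*.
4. Compute an estimate $\widehat K$ of $K_{2J+1}$ on the remaining $E$. Let $B$ be the real symmetric $(2J+1)$th root of $D^{1/2}\widehat KD^{1/2}$.
5. Return $D^{1/2}BD^{1/2}$ plus the sum of LEARN over all children.

Calls at the same depth run in parallel. The algorithm aborts if a search fails, if $J>3/a^2$, or if the depth reaches $3/a$.

**Lemma 3.3** (Adjacency estimate)**.** *Suppose the weights on $E$ are nonnegative, with total at most $n^2\log^2n$ and degrees $d_u$. Then* LEARN$(V,E)$ *uses $O(a^{-5})$ rounds and w.o.p. returns $\widehat A$ such that*

$$|x^\top(A-\widehat A)x|\le\eta\sum_u\max\{d_u,R^{23}\}\,x_u^2\qquad\text{for all }x.$$

### 3.3 CONSTANT-ROUND HIERARCHY

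**Lemma 3.4** (Removing expanders)**.** *Under the hypotheses of Lemma 3.3, $O(a^{-5})$ rounds produce a partition $E=E_{\rm in}\cup E_{\rm out}$ and a nonnegative graph $H$ such that w.o.p.*

$$w(E_{\rm out})\le\eta^{1/3}\big(w(E)+nR^{23}\big)$$

*and every cut of $H$ is within a factor $1\pm\eta^{1/3}$ of the same cut of the graph on $E_{\rm in}$.*

*Proof idea.* We refine a vertex partition by trading estimated cut weight against entropy, and measure the internal degrees again after each refinement. The entropy gain drops by a polynomial factor each time. After constantly many refinements, every part is an expander. □

**Theorem 3.5** (Constant-round hierarchy)**.** *Fix $0<\tau\le1$. For all $\epsilon>0$ and sufficiently large $n$, there is a pure $\epsilon$-DP additive protocol with $O(\tau^{-8})$ rounds and the following guarantee. On every nonnegatively weighted graph, w.o.p. it outputs a graph $H$ and a tree $T$ with*

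$$|\partial_H(S)-\partial_G(S)|\le\gamma\,\partial_G(S)+n^{1+\tau}/\epsilon\quad\text{for all }S,$$

$$\mathrm{cost}_G(T)\le(1+4\gamma)\mathrm{OPT}(G)+n^{2+\tau}/\epsilon,$$

*where $\gamma=n^{-\Omega(\tau^3)}$. No polynomial bound on the running time is claimed.*

**Remark 3.6** (Well-clusterable inputs)**.** Under the spectral conditions of Anonymous (2027), with $k$ and $\lambda_{k+1}$ fixed, Theorem 3.3 of that paper gives $\mathrm{OPT}=\Omega(d_{\min}n^2)$. If $d_{\min}\ge n^{\tau}/\epsilon$, applying Theorem 3.5 with $\tau/2$ gives a purely multiplicative factor $1+o(1)$.

## 4 LOWER BOUNDS

Let $0<\epsilon\le1$, $W=\lfloor1/\epsilon\rfloor$ and $n=2N$. Split $V$ into two sides of size $N$. The *planted distribution* with parameters $k,d$ gives each vertex an independent uniform label $\sigma_u\in[k]$. Each pair on opposite sides with equal labels independently receives weight $W\cdot\mathrm{Poisson}(dk/N)$. All other pairs have weight zero. Define

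$$d_*:=\frac1{20\sqrt k}\left(\frac n{128k^2}\right)^{1/(2r)}.\tag{5}$$

**Theorem 4.1.** *Let $k\ge2$, let $n\ge128k^2$ be even, and let $\delta\le\epsilon\,n^{-2^{r-1}}$ and $1/(20\sqrt k)\le d\le d_*$. On the planted distribution, every $r$-round $(\epsilon,\delta)$-additive protocol satisfies*

$$\mathbb E\,\mathrm{cost}_G(T)\ge\frac{Wdn^2}{22},\qquad\text{whereas}\qquad\mathbb E\,\mathrm{OPT}(G)\le\frac{Wdn^2}{k}.$$

*Proof idea.* We bound the correlation of the labels with a class of tests that may inspect the noise of each round separately. This class is closed under products and, up to a bounded factor, under edge insertion. A correlation of order $m$ after $j$ rounds is then controlled by correlations of order at most $2m$ after $j-1$ rounds. Each round gains a factor $O(d\sqrt k)$ per vertex, starting from $\sqrt{k/N}$. □

The next two statements retain the assumptions on $n$ and $\delta$.

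**Corollary 4.2** (Additive error)**.** *Let $\alpha\ge1$ and $k=\lceil100\alpha\rceil$. Suppose an $r$-round $(\epsilon,\delta)$-additive protocol has cost at most $\alpha\mathrm{OPT}+\Delta$ with probability $0.95$ on every integer-weighted graph. Then*

$$\Delta\ge\frac{Wd_*n^2}{100}=\Omega\!\left(\frac{n^{2+1/(2r)}}{\epsilon\,\alpha^{1/2+1/r}}\right).$$

*In particular, releasing a graph that approximates all cuts with relative error $1/2$ and additive error $B$, with probability $0.95$, requires $B=\Omega(n^{1+1/(2r)}/\epsilon)$.*

**Corollary 4.3** (Well-clusterable graphs)**.** *There is an absolute constant $C$ such that the following holds when $n\ge C$ and $C\ln n\le d\le d_*$. For every $r$-round $(\epsilon,\delta)$-additive protocol, some graph $G$ has $\mathbb E\,\mathrm{cost}_G(T)\ge(k/25)\mathrm{OPT}(G)$. This graph has $k$ components of conductance at least $1/4$, and all its degrees lie in $[Wd/2,2Wd]$. Its normalized Laplacian has $\lambda_k=0$ and $\lambda_{k+1}\ge1/2$.*

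These graphs meet both the spectral and the degree-regular conditions of Anonymous (2027). For fixed $k$ and $d=n^\tau$, Theorem 4.1 applies for large $n$ whenever $r<1/(2\tau)$. That number of rounds has the right order.

**Proposition 4.4** (Tightness on planted graphs)**.** *Fix $k\ge2$ and $0<\tau\le1/2$, and let $\epsilon=1$ and $d=n^\tau$. A polynomial-time pure additive protocol with at most $15/\tau$ rounds recovers the label classes with probability $1-o(1)$. With the same probability it returns a tree of cost at most $128\,\mathrm{OPT}(G)$.*

The proofs appear in Appendix B.

## A PROOFS FOR THE CONSTANT-ROUND HIERARCHY

### A.1 KERNEL ESTIMATION AND SMALL COVERS

By (4), $K_{2i}(u,u)$ is the squared $L^2(\mu)$ norm of $K_i(u,\cdot)$. Also $K_{j+1}(u,\cdot)=\sum_vP(u,v)K_j(v,\cdot)$, and the rows of $P$ sum to at most one. The triangle inequality shows that a $j$-spread graph also satisfies

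$$K_{2j+2}(u,u)\le\kappa_j.\tag{6}$$

*Proof of Lemma 3.1.* One run starts from independent signs $x_0(u)=\pm\mu_u^{-1/2}$. For $i=0,\dots,j$, clip $x_i$ coordinatewise to $[-R\sqrt{\kappa_i},R\sqrt{\kappa_i}]$, obtaining $\bar x_i$. A degree query with $c(u,v)=\bar x_i(v)/(R\sqrt{\kappa_i})$ gives, after rescaling,

$$x_{i+1}=P\bar x_i+D^{-1}\xi_i,\qquad\xi_i(u)\sim\mathrm{Lap}(R^{10}\sqrt{\kappa_i}).$$

Perform $\lceil R^8\rceil$ independent runs in parallel, average $x_{j+1}x_j^\top$, and symmetrize.

Consider the process with the same randomness but no clipping. It satisfies

$$x_i=P^ix_0+\sum_{h<i}K_{i-1-h}\,\xi_h .$$

At a vertex $u$, the first term is a sum of random signs with variance $K_{2i}(u,u)$. This variance is at most $\kappa_i$ for $i\le j$, and at most $\kappa_j$ for $i=j+1$ by (6).

Since $\mu_z\ge R^{15}$, equation (4) gives $\sum_zK_\ell(u,z)^2\le R^{-15}\kappa_\ell$ for $\ell\le j$. The squared scales in the second term therefore sum to at most

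$$\sum_{h<i}R^{20}\kappa_h\cdot R^{-15}\kappa_{i-1-h}=iR^{-10}\kappa_{i-1}\le iR^{-9}\kappa_i .$$

Hence that term is at most $R^{-4}\sqrt{\kappa_i}$ w.o.p., simultaneously in all runs. It follows that w.o.p. no clipping occurs. The noise then changes each product $x_{j+1}(u)x_j(v)$ by $\widetilde O(R^{-4}\kappa_j)$.

The noiseless product has mean $K_{2j+1}(u,v)$. It is a product of two subgaussian variables of scale $\sqrt{\kappa_j}$, so it is subexponential with scale $O(\kappa_j)$. By Bernstein's inequality, its average over the runs deviates by $\widetilde O(R^{-4}\kappa_j)$ w.o.p. The total error is below $R^{-3}\kappa_j$. □

*Proof of Lemma 3.2.* Write $\kappa=\kappa_j$ and $h_u=\frac12(K_j(u,\cdot)+K_{j+1}(u,\cdot))$. Norms and integrals below are taken with respect to $\mu$. By (4), (6) and symmetry,

$$\|h_u\|^2\le\kappa,\qquad\int h_u\le1,\qquad\sum_u\mu_uh_u(z)\le1 .$$

Suppose $K_{2j+1}(u,v)\ge\theta\kappa/4$, and put $g=\min\{h_u,h_v\}$. Then

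$$\theta\kappa/8\le\tfrac12K_{2j+1}(u,v)\le\langle h_u,h_v\rangle=\langle g,\max\{h_u,h_v\}\rangle\le\|g\|\sqrt{2\kappa}.$$

Thus $\|g\|^2\ge2t$, where $t=\theta^2\kappa/256$. Since $\min\{g^2,t^2\}\le tg$, we get $\int(g^2-t^2)^+\ge t$.

Sample a Poisson process of points $(z,y)$, with $z\in U$ and $y\ge t^2$, of intensity $(3\ln n/t)\mu_z\,dy$. Keep the nonempty sets $\{u:h_u(z)^2\ge y\}$. Each has $\mu$-measure at most $1/t$ by Markov's inequality.

The number of sets containing the pair $u,v$ is Poisson with mean at least $3\ln n$. So the pair is missed with probability at most $n^{-3}$. The number of sets containing a given vertex is Poisson with mean at most $3\kappa\ln n/t=768\,\theta^{-2}\ln n$. It exceeds twice this bound with probability at most $n^{-3}$. A union bound leaves an outcome with all three properties. □

### A.2 THE ADJACENCY ESTIMATE

We need stability of odd matrix roots. Jocić & Kittaneh (1994) prove a sharper inequality, but the following version has a short proof.

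**Lemma A.1.** *If $X,Y$ are symmetric, $q$ is odd and $\|X^q-Y^q\|_F\le\zeta$ with $\zeta>0$, then $\|X-Y\|_{\rm op}\le13\zeta^{1/q}$.*

*Proof.* Use an eigenbasis of $X$ on the left and one of $Y$ on the right. The entries of $X-Y$ are $(\alpha_i-\beta_j)c_{ij}$ and those of $X^q-Y^q$ are $(\alpha_i^q-\beta_j^q)c_{ij}$, where $(c_{ij})$ is orthogonal. Divide the real line into intervals of length $h=2\zeta^{1/q}$.

If $\alpha_i$ and $\beta_j$ lie in intervals that are neither equal nor adjacent, then

$$|\alpha_i^q-\beta_j^q|\ge2^{1-q}|\alpha_i-\beta_j|^q\ge(h/2)^{q-1}|\alpha_i-\beta_j|.$$

These entries of $X-Y$ have Frobenius norm at most $\zeta^{1/q}$.

The other entries form three block-diagonal matrices. Within a block, subtract a common endpoint of the two intervals from all the $\alpha_i$ and $\beta_j$. This shows that the block has operator norm at most $2h$. The total is at most $\zeta^{1/q}+6h$. □

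*Proof of Lemma 3.3.* Each call uses $O(J^2+1)=O(a^{-4})$ rounds, and there are at most $3/a$ depths. This gives the round bound.

A vertex lies in $\widetilde O(\theta^{-2})$ children of any call. It therefore lies in $\widetilde O(\theta^{-6/a})\le R^7$ calls in total. In particular there are polynomially many calls, so we may assume that every w.o.p. event used below holds. In each call, the degrees $d'$ of its initial pair set then satisfy $d'_u\le\mu_u\le d'_u+2R^{15}$, so $\mu$ is a cap.

*Spreading.* We claim that the current graph is $j$-spread at the start of iteration $j$, and $J$-spread in step 4. Removing pairs only decreases the kernels, so earlier bounds persist.

In iteration $j$, the estimation error is at most $R^{-3}\kappa_j\le\theta\kappa_j/4$. Removed pairs therefore have $K_{2j+1}\ge\theta\kappa_j/4$, and Lemma 3.2 shows that the search succeeds. Retained pairs have $K_{2j+1}\le\theta\kappa_j$. Marking the retained graph by a prime,

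$$K'_{2j+2}(u,u)=\sum_vP'(u,v)K'_{2j+1}(v,u)\le\theta\kappa_j=\kappa_{j+1}.$$

This proves the claim.

*Depth.* The root has $\mu(V)\le n^3$. For $j<J$ we have $\kappa_j\mu(U)>R^2$. A child $S$ with new cap $\mu'$ thus satisfies

$$\mu'(S)\le3\mu(S)\le\frac{768\,\mu(U)}{\theta^2R^2}\le\frac{\mu(U)}R .$$

Every call has cap sum greater than one, so its depth is below $3/a$. Also $J\le3/a^2$, because $\theta^{3/a^2}n^3=1$. The algorithm does not abort.

*Error.* Let $A'$ be the adjacency matrix remaining in step 4, and let $q=2J+1\le7/a^2$. We have $D^{1/2}K_qD^{1/2}=(D^{-1/2}A'D^{-1/2})^q$. This matrix is estimated with Frobenius error at most $R^{-3}\kappa_J\mu(U)\le1/R$. By Lemma A.1,

$$|x^\top(A'-D^{1/2}BD^{1/2})x|\le13\,n^{-a^3/7}\sum_{u\in U}\mu_ux_u^2 .$$

The matrices $A'$ of all calls sum to $A$. Calls at one depth have disjoint pair sets, so the caps of $u$ over all calls sum to at most $(3/a)d_u+2R^{22}$. Summing the last display proves the lemma for large $n$. □

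### A.3 HIERARCHY GUARANTEES

*Proof of Lemma 3.4.* Compute $\widehat A$ by Lemma 3.3. Query the degrees and set $\nu_u=R^{23}+\max\{0,\text{answer at }u\}$. W.o.p. we have $\max\{d_u,R^{23}\}\le\nu_u\le d_u+2R^{23}$, and hence

$$|\mathbf 1_S^\top(A-\widehat A)\mathbf 1_S|\le\eta\,\nu(S)\quad\text{for all }S.\tag{7}$$

W.o.p. every later degree answer at $u$ has error at most $R^{10}\le\eta\nu_u$.

*Estimating a refinement.* Define the entropy of a vertex partition $\mathcal P$ as $\sum_{C\in\mathcal P}\nu(C)\log_2(\nu(V)/\nu(C))$. It lies between zero and $\nu(V)\log_2\nu(V)\le n^4$.

One degree query estimates the degrees $d^{\mathcal P}$ inside the parts of $\mathcal P$. Suppose a refinement splits $C$ into $S_0,\dots,S_t$, where $S_0$ has the largest $\nu$-measure, and put $S=C\setminus S_0$. The weight newly cut inside $C$ is

$$d^{\mathcal P}(S)-\tfrac12\mathbf 1_S^\top A\mathbf 1_S-\tfrac12\sum_{i\ge1}\mathbf 1_{S_i}^\top A\mathbf 1_{S_i}.$$

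Substituting the estimates changes this by at most $2\eta\nu(S)$. The entropy gained in $C$ is at least $\nu(S)$, since $\nu(S_i)\le\nu(C)/2$ for $i\ge1$. So a refinement with entropy gain $g$ has its newly cut weight estimated within $2\eta g$.

*Refining.* Put $I=100/a^3$, $\phi_i=2^{-i}\sqrt\eta$ and $\mathcal P_0=\{V\}$. For $i=0,\dots,I$, query the internal degrees of $\mathcal P_i$. Let $\mathcal P_{i+1}$ be a refinement maximizing

$$\phi_i\cdot(\text{entropy gain})-(\text{estimated newly cut weight}).$$

Write $g_i$ and $w_i$ for its gain and its true newly cut weight. The trivial refinement has value zero, so

$$w_i\le(\phi_i+2\eta)g_i.\tag{8}$$

The partition $\mathcal P_{i+2}$ was also a candidate in step $i$. Hence

$$\phi_ig_i-w_i+2\eta g_i\ \ge\ \phi_i(g_i+g_{i+1})-(w_i+w_{i+1})-2\eta(g_i+g_{i+1}).$$

Using (8) for $i+1$ gives $(\phi_i/2-4\eta)g_{i+1}\le4\eta g_i$. Thus $g_{i+1}\le\eta^{1/3}g_i$ for large $n$, and $g_I\le n^4\eta^{I/3}<1$.

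A proper refinement has gain at least one, so the trivial refinement is optimal in step $I$. Comparing it with a single split shows that, for $S\subseteq C\in\mathcal P_I$,

$$\mathbf 1_S^\top A\mathbf 1_{C\setminus S}\ge(\phi_I-2\eta)\min\{\nu(S),\nu(C\setminus S)\}.\tag{9}$$

*Output.* Let $E_{\rm in}$ consist of the pairs of $E$ inside parts of $\mathcal P_I$. By (8),

$$w(E_{\rm out})\le(\sqrt\eta+2\eta)\,\nu(V)\log_2\nu(V)\le\eta^{1/3}\big(w(E)+nR^{23}\big).$$

Choose a nonnegative graph $H$ on $E_{\rm in}$ with two properties. Its degrees are within $\eta\nu_u$ of the last answers. Its adjacency matrix satisfies (7), in place of $A$, for every $S$ contained in a part. The true graph on $E_{\rm in}$ qualifies, so such an $H$ exists.

For $S$ inside a part, the cuts of these two graphs differ by at most $4\eta\nu(S)$. For a general cut, apply this to the lighter side within each part and sum. By (9), the relative error is at most $4\eta/(\phi_I-2\eta)\le\eta^{1/3}$. □

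*Proof of Theorem 3.5.* Take $a=1/\lceil24/\tau\rceil$. Multiply all weights by $\epsilon$, so that adjacent inputs are at distance at most $\epsilon$.

In the first round, add $\mathrm{Lap}(2)$ to every pair. Subtract $\log^2n$ and take positive parts, obtaining a public graph $w^0\ge0$. W.o.p. $0\le w-w^0\le2\log^2n$ on every pair. A degree query on $w-w^0$ is a degree query on $w$ followed by a public shift.

Apply Lemma 3.4 to $w-w^0$, then to its $E_{\rm out}$, and so on, $I=100/a^3$ times in all. If any step aborts, output a fixed graph and tree. The number of rounds is $O(a^{-8})$.

*Privacy.* The first round costs $\epsilon/2$. On every outcome, each later round puts each pair in at most $\lceil R^8\rceil$ degree queries. Such a round costs at most $4\epsilon/R$. There are constantly many rounds, so the total is at most $\epsilon$ for large $n$.

*Utility.* The weight left after $I$ applications is at most

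$$\eta^{I/3}n^2\log^2n+\frac{\eta^{1/3}}{1-\eta^{1/3}}\,nR^{23}\le nR^{23}.$$

Let $H$ be $w^0$ plus the $I$ output graphs, divided by $\epsilon$. It approximates all cuts with relative error $\gamma=\eta^{1/3}$ and additive error $nR^{23}/\epsilon$. Output an optimal tree for $H$, and apply (3) with $8R^{23}\le R^{24}\le n^\tau$. □

## B PROOFS OF THE LOWER BOUNDS

Fix a protocol and parameters as in Theorem 4.1. We may condition on the public coins. Let $Z_i$ and $Y_i$ be the noise and the output of round $i$. For a set $F$ of pairs, $G+F$ denotes $G$ with weight $W$ added on each pair of $F$.

### B.1 MOVING EDGES INTO THE NOISE

A *$j$-test* is a random variable

$$\Phi=f(Y_1,\dots,Y_j)\prod_{i=1}^jg_i(Z_i,Y_1,\dots,Y_{i-1}),\qquad|f|,|g_i|\le1 .$$

Write $\Phi(G)$ for its expectation on input $G$. A $0$-test is a constant.

**Lemma B.1** (Edge insertion)**.** *Fix $g_1,\dots,g_j$ and a set $F$ of at most $m$ pairs, where $1\le m\le2^{r-1}$. There are functions $g_i^F$ with $|g_i^F|\le e^{\epsilon_iWm}$ such that, for every $|f|\le1$ and every integer-weighted $G$,*

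$$\Big|\Phi(G+F)-\mathbb E_G\Big[f\prod_ig_i^F(Z_i,Y_{<i})\Big]\Big|\le(2e/n)^m .$$

*Proof.* Fix a round $i$ and a history. Let $X_F$ and $X_G$ be the independent contributions of $F$ and $G$ to (2). Let $Q$ be the law of $Z_i$ and $Q_F$ the law of $Z_i+X_F$. These are the output laws on two inputs at distance at most $Wm$.

Put $Q_F'=\min\{Q_F,e^{\epsilon_iWm}Q\}$. By group privacy and $\epsilon_iW\le1$, the measure $Q_F-Q_F'$ has mass at most $Wme^m\delta_i$. Define

$$g_i^F(z)=\mathbb E[g_i(Z_i)\mid Z_i+X_F=z]\cdot\frac{dQ_F'}{dQ}(z).$$

This function has the stated bound and does not depend on $G$ or $f$. Consider the signed measures

$$O\mapsto\mathbb E\big[g_i(Z_i)\mathbf 1\{Z_i+X_F+X_G\in O\}\big],\qquad O\mapsto\mathbb E\big[g_i^F(Z_i)\mathbf 1\{Z_i+X_G\in O\}\big].$$

Each has total variation norm at most one, and their difference has norm at most $Wme^m\delta_i$.

The two expectations in the lemma integrate $f$ against these signed transition kernels, one round after another. Replacing the kernels one at a time gives total error at most $Wme^m\delta\le me^mn^{-m}\le(2e/n)^m$. □

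### B.2 ELIMINATING A ROUND

Put $\psi_{uv}=k\mathbf 1\{\sigma_u=\sigma_v\}-1$. Then $-1\le\psi_{uv}\le k$. Averaging over either one of the two labels gives mean zero and second moment $k-1$.

For $t\in[0,1]^V$, let $\mathbb E_t$ refer to the model in which a pair on opposite sides has weight $W\cdot\mathrm{Poisson}(p_{uv})$, where

$$p_{uv}=\frac dN\,(1+t_ut_v\psi_{uv}).$$

The planted distribution is the case $t\equiv1$.

A function $\chi(\sigma)$ is *centered on $S$* if, for each $u\in S$, its average over $\sigma_u$ vanishes for all values of the other labels. Define

$$c_j(m)=\sup\big|\mathbb E_t[\chi(\sigma)\Phi]\big| .$$

The supremum ranges over all $t$, all $j$-tests $\Phi$, all $m$-element sets $S$ contained in one side, and all $\chi$ centered on $S$ with $\mathbb E\chi^2\le1$. An empty supremum is zero. Note that $c_j(0)\le1$.

**Lemma B.2** (Correlation growth)**.** *Let $a_j=\sqrt k\,(20d\sqrt k)^j$. For $0\le j\le r$ and $1\le m\le2^{r-j}$,*

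$$c_j(m)\le\big(a_j\sqrt{m/N}\big)^m .$$

*Proof.* For $j=0$ the left side is zero. Let $j\ge1$, fix $S,\chi,\Phi$, and put $h(t)=\mathbb E_t[\chi\Phi]$.

*Differentiation.* If $t_u=0$ for some $u\in S$, the conditional law of the graph does not depend on $\sigma_u$, so $h(t)=0$. Integrating in each of these $m$ coordinates gives $\sup|h|\le\sup|h_S|$, where $h_S$ is the mixed partial derivative in $(t_u)_{u\in S}$.

For a Poisson variable $\Pi$ of mean $p$ and a bounded function $\varphi$,

$$\tfrac{d}{dp}\mathbb E\varphi(\Pi)=\mathbb E[\varphi(\Pi+1)-\varphi(\Pi)].$$

No intensity involves two vertices of $S$, because $S$ lies in one side. Let $z$ range over maps from $S$ to the other side, and put

$$\pi_z=\prod_{u\in S}t_{z(u)}\psi_{u,z(u)},\qquad F(z,S')=\big\{\{u,z(u)\}:u\in S'\big\}.$$

Applying the Poisson identity $m$ times yields

$$h_S(t)=\Big(\frac dN\Big)^m\sum_{S'\subseteq S}(-1)^{m-|S'|}\sum_z\mathbb E_t\big[\chi\,\pi_z\,\Phi(G+F(z,S'))\big].\tag{10}$$

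*Insertion.* Apply Lemma B.1 to each term. We have $|\pi_z|\le k^m$ and $\mathbb E|\chi|\le1$. Since $N\ge256$, the total change in (10) is at most

$$(2dk)^m(2e/n)^m\le\big(dk/\sqrt N\big)^m.\tag{11}$$

Fix $S'$ and put $\Gamma_z=\prod_{i\le j}g_i^{F(z,S')}(Z_i,Y_{<i})$. All terms now refer to one execution on $G$ and share the factor $\chi f$. By Cauchy–Schwarz,

$$\Big|\mathbb E_t\Big[\chi f\sum_z\pi_z\Gamma_z\Big]\Big|^2\le\sum_{z,z'}\mathbb E_t\big[\pi_z\pi_{z'}\Gamma_z\Gamma_{z'}\big].\tag{12}$$

*Removing round $j$.* The product $\Gamma_z\Gamma_{z'}$ does not involve $Y_j$. Given the labels, the graph and all earlier rounds, the law of $Z_j$ depends only on $Y_{<j}$. We may therefore replace the two factors of round $j$ by the conditional mean of their product, a function of $Y_{<j}$. Since $W\sum_i\epsilon_i\le1$, the result is $e^{2m}$ times a $(j-1)$-test.

Suppose that exactly $\ell$ vertices occur once among the $2m$ entries of $(z,z')$. They lie in one side, and each appears in just one factor $\psi$. Thus $\pi_z\pi_{z'}$ is centered on them. Averaging over their labels first shows that its $L^2$ norm is at most $k^{\ell/2}k^{2m-\ell}$. By induction, the corresponding term of (12) is at most

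$$e^{2m}k^{2m-\ell}\Big(\sqrt k\,a_{j-1}\sqrt{2m/N}\Big)^{\ell}.$$

*Counting.* At most $(4mN)^{s/2}$ sequences in $[N]^s$, for $s\le2m$, have no entry occurring exactly once. This is immediate if $m\ge N$. Otherwise, choose the positions of first occurrences in at most $2^s$ ways. If there are $i\le s/2$ of them, the entries can be filled in at most $N^im^{s-i}\le(mN)^{s/2}$ ways.

Hence at most $\binom{2m}{\ell}N^\ell(4mN)^{(2m-\ell)/2}$ pairs $(z,z')$ have a given value of $\ell$. By the binomial theorem, (12) is at most

$$\Big(e\sqrt{mN}\,\big(\sqrt{2k}\,a_{j-1}+2k\big)\Big)^{2m}.$$

Take square roots, sum over the $2^m$ sets $S'$, multiply by $(d/N)^m$, and add (11). Using $x^m+y^m\le(x+y)^m$ gives

$$c_j(m)^{1/m}\le\Big(2\sqrt2\,e\,d\sqrt k\,a_{j-1}+(4e+1)dk\Big)\sqrt{m/N}.$$

Finally, $a_{j-1}\ge\sqrt k$ because $20d\sqrt k\ge1$, and $2\sqrt2e+4e+1<20$. The bracket is therefore at most $a_j$. □

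### B.3 FROM CORRELATIONS TO COST

*Proof of Theorem 4.1.* For $u,v$ on opposite sides, let $\Phi_{uv}$ be the conditional expectation of $|T[u\vee v]|/n$ given the transcript. This is an $r$-test with all $g_i=1$. The function $\psi_{uv}/\sqrt k$ is centered on $\{u\}$ and has second moment at most one. Lemma B.2 and (5) give

$$|\mathbb E[\psi_{uv}\Phi_{uv}]|\le\frac{k(20d\sqrt k)^r}{\sqrt N}\le\frac18.\tag{13}$$

Next, consider the partition of index $t$ in the proof of Lemma 2.1. At most $nt/4$ pairs on opposite sides share a part. So every tree satisfies

$$\sum_{u,v}|T[u\vee v]|\ge\sum_{t=0}^{n-1}(N^2-nt/4)\ge N^3,$$

where the first sum is over the $N^2$ such pairs. Thus $\sum_{u,v}\Phi_{uv}\ge N^2/2$.

Composition and group privacy give $\Phi_{uv}(G)\le e\,\Phi_{uv}(G+uv)+eW\delta$, and $eW\delta\le e/n\le1/8$. We now use the identity $\mathbb E[\Pi\varphi(\Pi)]=p\,\mathbb E\varphi(\Pi+1)$, followed by (13):

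$$\begin{aligned}\mathbb E\,\mathrm{cost}_G(T)&=Wn\sum_{u,v}\mathbb E\big[p_{uv}\Phi_{uv}(G+uv)\big]\\&\ge\frac{Wnd}{eN}\sum_{u,v}\mathbb E\Big[(1+\psi_{uv})\Big(\Phi_{uv}-\frac18\Big)\Big]\\&\ge\frac{WndN}{e}\Big(\frac12-\frac18-\frac18\Big)=\frac{Wdn^2}{8e}\ge\frac{Wdn^2}{22}.\end{aligned}$$

For the optimum, make each label class a subtree. The expected total weight is $WdN$. Given that two vertices share a label, their class has expected size at most $2+n/k\le2n/k$. Hence $\mathbb E\,\mathrm{OPT}\le Wdn^2/k$. □

*Proof of Corollary 4.2.* Take $d=d_*$. Any tree costs at most $n$ times the total weight, a quantity with mean $Wdn^2/2$. The assumed guarantee and Theorem 4.1 give

$$\frac{Wdn^2}{22}\le\frac{Wdn^2}{100}+\Delta+\frac{Wdn^2}{40}.$$

So $\Delta\ge Wdn^2/100$. The asymptotic form follows from $W\ge1/(2\epsilon)$. For cut release, (3) gives a tree with $\alpha=3$ and $\Delta=8nB$. □

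### B.4 WELL-CLUSTERABLE CONSEQUENCES

**Lemma B.3** (Typical planted graphs)**.** *There is an absolute constant $C$ such that, if $n\ge\max\{C,128k^2\}$ and $d\ge C\ln n$, the following holds with probability at least $1-n^{-4}$. Each class has $(1\pm0.1)N/k$ vertices on each side, and all degrees lie in $[Wd/2,2Wd]$. Apart from one eigenvalue $1$ and one eigenvalue $-1$, the walk matrix of each class has spectrum in $[-\beta,\beta]$, where $\beta=\frac12\sqrt{C\ln n/d}$.*

*Proof.* Chernoff bounds give the sizes and the degrees. Condition on the labels and on the number of sampled edges in a class, which is $\Theta(dN/k)$ with the required probability. The biadjacency matrix of the class, divided by $W$, is then a sum of independent uniform matrix units.

The centered summands have norm at most two and total variance parameter $O(d)$. By the matrix Bernstein inequality (Tropp, 2012), the sum is within $O(\sqrt{d\ln n})$ of its mean in operator norm, with probability at least $1-n^{-6}$. The mean has rank one, so this bounds the second singular value. Normalize by the degrees and take a union bound over the classes. □

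*Proof of Corollary 4.3.* On the event of Lemma B.3 we have $\beta\le1/2$. So the classes are the components, $\lambda_k=0$ and $\lambda_{k+1}\ge1/2$. Cheeger's inequality gives conductance at least $1/4$ in each class.

The total weight has second moment at most $2(WdkN)^2$. By Cauchy–Schwarz, the complementary event contributes at most $Wdk$ to the expected cost. The typical graphs therefore contribute at least

$$Wdn^2/22-Wdk\ge Wdn^2/25\ge(k/25)\,\mathbb E\,\mathrm{OPT}.$$

At least one of them satisfies the claimed inequality. □

*Proof of Proposition 4.4.* Work on the event of Lemma B.3. We apply Lemma 3.1 with $R=d^{1/15}$, $\theta=1/R$ and $\mu\equiv2d$. Let $j$ be the largest integer with $R^{j+1}\le n$. Then $j+1\le15/\tau$, $\kappa_i=R^{-i}/d$, and

$$\frac R{nd}\le\kappa_j<\frac{R^2}{nd}.$$

Let $\bar K_i$ be the kernels formed with the true degrees in place of $\mu$. Then $4^{-i-1}\bar K_i\le K_i\le\bar K_i$. Take $u,v$ in one class $S$, on the same side if $i$ is even and on opposite sides if $i$ is odd. Since $\beta\le R^{-2}$, the spectral expansion gives

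$$\Big|\bar K_i(u,v)-\frac2{\mathrm{vol}(S)}\Big|\le\frac{2R^{-2i}}d,\qquad\mathrm{vol}(S)=\Theta(nd/k).$$

For large $n$ it follows that the graph is $j$-spread. It also follows that $K_{2j+1}(u,v)=\Omega_\tau(1/(nd))$ for vertices on opposite sides of one class. Between classes the kernel is zero.

Lemma 3.1 estimates this kernel within $1/(Rnd)$ in $j+1$ rounds, at privacy cost at most $4(j+1)/R\le1$. Join the pairs whose estimate exceeds $1/(Rnd)$. The resulting components are exactly the classes.

Output any tree in which each class is a subtree. Its cost is at most $\frac12\sum_S|S|\mathrm{vol}(S)$. For clusters with degree ratio at most $\rho$, inner conductance at least $\phi$ and outer conductance at most $1/2$, inequality (25) of Anonymous (2027) states that $\sum_S|S|\mathrm{vol}(S)\le(16\rho/\phi)\mathrm{OPT}$. Here $\rho=4$ and $\phi=1/4$, which gives the factor $128$. □
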